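# Determining the Handicap of a Lipschitz or Differentiable Mapping on a Box

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that a differentiable mapping on a box is a $\mathbf P_*(\kappa)$-mapping if and only if all its Jacobian matrices are $\mathbf P_*(\kappa)$-matrices, with the same $\kappa$. For a locally Lipschitz mapping the condition is needed only almost everywhere. For every $\kappa>0$ the criterion fails on every open convex set other than a box. We also determine all closed convex cones of positive diagonal weights for which the corresponding criterion holds for differentiable mappings. Finally, we find the exact set of sufficient matrices at which the handicap is continuous. This settles a conjecture of Väliaho in the negative.

## 1. INTRODUCTION

Let $x*y$ denote the componentwise product of $x,y\in\mathbb R^n$. For $t\geqslant1$ and $h\in\mathbb R^n$ put

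$$\varphi_t(h):=t\sum_{h_i>0}h_i+\sum_{h_i<0}h_i=\max\{d^Th\mid d\in[1,t]^n\}.\tag{1.1}$$

Throughout, $\kappa\geqslant0$ and $t=1+4\kappa$. A matrix $A\in\mathbb R^{n\times n}$ belongs to the class $\mathbf P_*(\kappa)$ of Kojima, Megiddo, Noma, and Yoshise [10] if $\varphi_t(x*Ax)\geqslant0$ for all $x$. As in [18], we denote this class by $\mathbf{SU}(\kappa)$. By [10, 9, 17], its union over $\kappa$ is the class $\mathbf{SU}$ of sufficient matrices [5]. The least admissible $\kappa$ is the *handicap* $\hat\kappa(A)$, which enters the complexity bounds of interior point methods. Väliaho [18] gave a procedure for determining it, proved that $\hat\kappa(A)=\hat\kappa(A^T)$, and conjectured that $\hat\kappa$ is continuous on $\mathbf{SU}$.

For nonlinear complementarity problems one uses the following notion; see [14, 19, 20]. A mapping $f:\Omega\to\mathbb R^n$, where $\Omega\subset\mathbb R^n$, is a $\mathbf P_*(\kappa)$-*mapping* if

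$$\varphi_t\bigl((x-z)*(f(x)-f(z))\bigr)\geqslant0\qquad\text{for all }x,z\in\Omega.\tag{1.2}$$

We call the least such $\kappa$ the *handicap* $\hat\kappa(f)$. For matrices and mappings alike, $\hat\kappa=\infty$ if no $\kappa$ is admissible.

The two ends of this scale have classical Jacobian criteria. A differentiable mapping on an open convex set is monotone ($\kappa=0$) exactly when its Jacobians are positive semidefinite. A differentiable mapping on a rectangle whose Jacobians are $\mathbf P$-matrices is a $\mathbf P$-function, by Gale and Nikaido [8] and Moré and Rheinboldt [13].

In between, difference quotients show that the Jacobians of a $\mathbf P_*(\kappa)$-mapping belong to $\mathbf{SU}(\kappa)$. This appears in the work of Peng, Roos, Terlaky, and Yoshise presented in [14, Chapter 4]. To our recollection the converse is left open there, and we know of no proof of it for any $\kappa>0$. Integration along a segment does not give one, because an average of matrices in $\mathbf{SU}(\kappa)$ need not even be sufficient.

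We prove the converse, with no loss in $\kappa$. Call a product of nonempty open intervals, bounded or not, a *box*. Our main result is that, on a box $\Omega$,

$$\hat\kappa(f)=\operatorname*{ess\,sup}_{x\in\Omega}\hat\kappa(f'(x))\tag{1.3}$$

for every locally Lipschitz $f$. The same formula holds, with the supremum, for every differentiable $f$. Thus the inequality (1.2) between distant points reduces to the matrix problem of [18].

The closest recent work concerns matrices. E.-Nagy and Végh [6] bound the handicap in terms of the encoding length. Ma, Végh, and Vladu [11] express it through the norms of $(I+DAD)^{-1}$ for positive diagonal $D$, and deduce the transposition theorem anew. For nonsmooth mappings, criteria for the $\mathbf P$- and $\mathbf P_0$-properties in terms of generalized derivatives are given in [16].

Section 2 collects known facts. In Section 3 we construct a cone of matrices that turns a violation of (1.2) into a failure of injectivity, and in Section 4 we use it to prove (1.3). Section 5 treats differentiable mappings, with $[1,t]^n$ replaced by an arbitrary closed convex cone of positive weights. There the Jacobian criterion on boxes turns out to be equivalent to a transposition theorem, and both hold exactly when the reciprocal weights also form a convex cone. Section 6 shows that, for $\kappa>0$, no other open convex domain can replace the box. Section 7 deals with the continuity conjecture.

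## 2. PRELIMINARIES

We write $N=\{1,\dots,n\}$, $e_i$ for the $i$th coordinate vector, and $e$ for the vector of ones. The set of vectors with positive components is $\mathbb R^n_{++}$, and $d^{-1}$ is the componentwise reciprocal of $d\in\mathbb R^n_{++}$. For a matrix $B$, the mapping $x\mapsto f(x)+Bx$ is denoted by $f+B$. Positive definite (pd) and positive semidefinite (psd) matrices need not be symmetric. Differentiability is meant in the sense of Fréchet.

For $R\subset N$ let $m_R(A):=\det A_{RR}$, with $m_\varnothing(A)=1$. The classes $\mathbf P$ and $\mathbf P_0$ consist of the matrices for which all these minors are positive and nonnegative, respectively. We have $\mathbf P\subset\mathbf{SU}\subset\mathbf P_0$. For $D=\operatorname{diag}(d)$,

$$m_R(A+D)=\sum_{S\subset R}m_{R\setminus S}(A)\prod_{i\in S}d_i.\tag{2.1}$$

In particular, $m_R(A+\epsilon I)\geqslant\epsilon^{|R|}$ if $A\in\mathbf P_0$ and $\epsilon>0$. Each class $\mathbf{SU}(\kappa)$ is closed, so $\hat\kappa$ is lower semicontinuous on $\mathbb R^{n\times n}$.

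If $m_R(A)\neq0$, the *principal pivotal transform* $\mathscr P_RA$ is the matrix obtained by exchanging $x_R$ and $y_R$ in $y=Ax$. The operation $\mathscr P_R$ is a continuous involution of the open set where $m_R\neq0$. It leaves $x*y$, and therefore the handicap, unchanged. The following two facts are needed only in Section 7. The symbol $\triangle$ denotes symmetric difference.

**THEOREM 2.1** (Tucker; see [4]). *If $m_R(A)\neq0$, then $m_S(\mathscr P_RA)=m_{R\triangle S}(A)/m_R(A)$ for all $S\subset N$. Hence $\mathscr P_R$ preserves $\mathbf P$ and $\mathbf P_0$.*

**THEOREM 2.2** [3]. *Let $A$ be sufficient with $a_{jj}=0$, and let $i\neq j$. Then either $a_{ij}a_{ji}<0$, or both $a_{ij}$ and $a_{ji}$ vanish.*

## 3. BASIC THEORY

Let $\mathbf T(\kappa)$ be the set of matrices $B$ such that $\operatorname{diag}(d)B$ is psd for *every* $d\in[1,t]^n$. It is a convex cone containing the nonnegative diagonal matrices. It is invariant under $B\mapsto EBE$ for every diagonal $E$.

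**THEOREM 3.1.** *Let $B\in\mathbf T(\kappa)$. If $f$ is a $\mathbf P_*(\kappa)$-mapping, then so is $f+B$. In particular, $A+B\in\mathbf{SU}(\kappa)$ for all $A\in\mathbf{SU}(\kappa)$.*

*Proof.* We have $d^T(u*Bu)\geqslant0$ for all $d\in[1,t]^n$. By (1.1), $\varphi_t(u*(v+Bu))\geqslant\varphi_t(u*v)$ for all $u,v\in\mathbb R^n$. ∎

For matrices $A$ and diagonal $B$ this is [18, Theorem 3.6]. The purpose of the larger cone is that it detects every violation of (1.2).

**THEOREM 3.2.** *Assume that $\varphi_t(u*v)<0$ and that no component of $u$ is zero. Then there are $B\in\mathbf T(\kappa)$ and $\epsilon>0$ such that*

$$v+(B+\epsilon I)u=0.\tag{3.1}$$

*Proof.* For $i\neq j$ define $E_{ij}:=e_ie_i^T-2e_ie_j^T+te_je_j^T$. If $d\in[1,t]^n$, then

$$x^T\operatorname{diag}(d)E_{ij}x=d_i(x_i-x_j)^2+(td_j-d_i)x_j^2\geqslant0.$$

Thus $E_{ij}\in\mathbf T(\kappa)$. Moreover, $E_{ij}e=te_j-e_i$.

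Choose $\epsilon>0$ so small that $h:=u*(v+\epsilon u)$ satisfies $\varphi_t(h)<0$. Put

$$R=\{i\mid h_i>0\},\quad S=\{j\mid h_j<0\},\quad \rho=\sum_{i\in R}h_i,\quad\sigma=\sum_{j\in S}|h_j|.$$

Then $t\rho<\sigma$, so the matrix

$$C:=\sum_{i\in R}\sum_{j\in S}\frac{h_i|h_j|}{\sigma}E_{ij}+\Bigl(1-\frac{t\rho}{\sigma}\Bigr)\sum_{j\in S}|h_j|e_je_j^T$$

belongs to $\mathbf T(\kappa)$. It satisfies $Ce=-h$. With $U=\operatorname{diag}(u)$, the matrix $B:=U^{-1}CU^{-1}$ belongs to $\mathbf T(\kappa)$, and $Bu=-U^{-1}h=-v-\epsilon u$. ∎

**THEOREM 3.3.** *A matrix $A$ belongs to $\mathbf{SU}(\kappa)$ if and only if $\det(A+B+\epsilon I)>0$ for all $B\in\mathbf T(\kappa)$ and $\epsilon>0$.*

*Proof.* If $A\in\mathbf{SU}(\kappa)$, then $A+B\in\mathbf P_0$ by Theorem 3.1, and (2.1) applies. Otherwise $\varphi_t(u*Au)<0$ for some $u$, which by continuity may be taken without zero components. Theorem 3.2 then yields a singular $A+B+\epsilon I$. ∎

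**COROLLARY 3.1.** *If $A_1-A_0$ has rank one and $0\leqslant s\leqslant1$, then*

$$\hat\kappa\bigl((1-s)A_0+sA_1\bigr)\leqslant\max\{\hat\kappa(A_0),\hat\kappa(A_1)\}.$$

*Proof.* Along this segment each determinant in Theorem 3.3 is an affine function of $s$. ∎

## 4. HANDICAPS OF LIPSCHITZ MAPPINGS

We need two injectivity results whose hypotheses hold only almost everywhere (a.e.). The first is a Lipschitz form of the classical condition on leading minors; cf. Fujisawa and Kuh [7]. The second extends a mapping by means of the nearest point projection, a device used by Mas-Colell [12]. Recall that a locally Lipschitz mapping is differentiable a.e., by Rademacher's theorem.

**THEOREM 4.1.** *Let $g:\mathbb R^n\to\mathbb R^n$ be Lipschitz, and assume that all leading principal minors of $g'(x)$ are at least $\delta>0$ for a.e. $x$. Then $g$ is a bijection with a Lipschitz inverse.*

*Proof.* Define $g^k(x):=(g_1(x),\dots,g_k(x),x_{k+1},\dots,x_n)$. Its Jacobian determinant is the $k$th leading principal minor $\mu_k(x)$ of $g'(x)$, with $\mu_0=1$. We show by induction that $g^k$ is a bi-Lipschitz bijection. This is clear for $k=0$.

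Assume it for $k-1$. Then $\psi:=g^k\circ(g^{k-1})^{-1}$ is Lipschitz, with constant $L$ say, and it changes only the $k$th coordinate. Bi-Lipschitz bijections preserve null sets. Hence the chain rule applies a.e. to $g^k=\psi\circ g^{k-1}$, and for a.e. $z=g^{k-1}(x)$ it gives

$$\frac{\partial\psi_k}{\partial z_k}(z)=\det\psi'(z)=\frac{\mu_k(x)}{\mu_{k-1}(x)}\geqslant\delta'.$$

Here $\delta'>0$ is a constant, because $\mu_{k-1}$ is bounded. By Fubini's theorem,

$$\psi_k(z+se_k)-\psi_k(z)\geqslant\delta's\qquad(s\geqslant0)$$

on almost every line parallel to $e_k$. By continuity this holds on every such line, so $\psi$ is a bijection.

If $\psi(z)=w$ and $\psi(\bar z)=\bar w$, then $z_i-\bar z_i=w_i-\bar w_i$ for $i\neq k$, and

$$\delta'|z_k-\bar z_k|\leqslant|w_k-\bar w_k|+L\|w-\bar w\|.$$

Thus $\psi^{-1}$ is Lipschitz, which completes the induction. ∎

**THEOREM 4.2.** *Let $f$ be locally Lipschitz on a box $\Omega$, with $f'(x)\in\mathbf P_0$ a.e. Then $f+\epsilon I$ is injective for every $\epsilon>0$.*

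*Proof.* Let $Z$ be the null set where $f'$ fails to exist or to belong to $\mathbf P_0$. Enclose two given points of $\Omega$ in the interior of $Q=\prod_i[a_i,b_i]\subset\Omega$. By Fubini's theorem, for almost all choices of $(a,b)$ the set $Z$ contains no vertex of $Q$ and meets every other face in a null set of that face. Make such a choice.

Let $\pi$ be the nearest point projection onto $Q$, and put

$$g(w):=f(\pi(w))+\epsilon w,\qquad w\in\mathbb R^n.\tag{4.1}$$

This mapping is Lipschitz. The hyperplanes $w_i=a_i$ and $w_i=b_i$ divide $\mathbb R^n$ into $3^n$ open cells. On each cell, $\pi$ is an affine mapping into a face of $Q$. Its linear part is a diagonal matrix $E$ with ones in the free coordinates of that face and zeros elsewhere. Hence, for a.e. $w$ in the cell,

$$\pi(w)\notin Z\qquad\text{and}\qquad g'(w)=f'(\pi(w))E+\epsilon I.$$

Every principal minor of $f'(\pi(w))E$ is either zero or a principal minor of $f'(\pi(w))$. By (2.1), the principal minors of order $k$ of $g'(w)$ are at least $\epsilon^k$. So $g$ is injective by Theorem 4.1. It coincides with $f+\epsilon I$ on $Q$, which contains the two given points. ∎

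We can now prove the main result.

**THEOREM 4.3.** *If $f$ is locally Lipschitz on a box $\Omega$, then*

$$\hat\kappa(f)=\operatorname*{ess\,sup}_{x\in\Omega}\hat\kappa(f'(x)).$$

*That is, $f$ is a $\mathbf P_*(\kappa)$-mapping if and only if $f'(x)\in\mathbf{SU}(\kappa)$ a.e.*

*Proof.* If (1.2) holds and $f$ is differentiable at $x$, then for every $u$,

$$\varphi_t(u*f'(x)u)=\lim_{s\downarrow0}s^{-2}\varphi_t\bigl(su*(f(x+su)-f(x))\bigr)\geqslant0.\tag{4.2}$$

Conversely, let $f'(x)\in\mathbf{SU}(\kappa)$ a.e., and suppose that (1.2) fails for a pair $x,z$. By continuity we may assume that $x_i\neq z_i$ for all $i$. Theorem 3.2, with $u=x-z$ and $v=f(x)-f(z)$, gives $B\in\mathbf T(\kappa)$ and $\epsilon>0$ such that

$$(f+B+\epsilon I)(x)=(f+B+\epsilon I)(z).\tag{4.3}$$

By Theorem 3.1, the Jacobian of $f+B$ belongs a.e. to $\mathbf{SU}(\kappa)\subset\mathbf P_0$. So (4.3) contradicts Theorem 4.2. ∎

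The same argument has a version without derivatives.

**THEOREM 4.4.** *Let $f$ be continuous on a box $\Omega$. If every point has a neighborhood on which $f$ is a $\mathbf P_*(\kappa)$-mapping, then $f$ is a $\mathbf P_*(\kappa)$-mapping on $\Omega$.*

*Proof.* Otherwise we obtain $x\neq z$, $B$, and $\epsilon$ satisfying (4.3). Take a compact product of intervals $Q\subset\Omega$ containing $x$ and $z$. Define $g$ by (4.1), with $\tilde f:=f+B$ in place of $f$.

Suppose that $g(w)=g(\bar w)$, and let $u=\pi(w)-\pi(\bar w)$. Then

$$u*\bigl(\tilde f(\pi(w))-\tilde f(\pi(\bar w))\bigr)=-\epsilon\,u*(w-\bar w)\leqslant-\epsilon\,u*u.$$

If $w$ and $\bar w$ are close enough to a given point, then $\varphi_t$ is nonnegative at the left-hand side, by Theorem 3.1. This forces $u=0$, and then $w=\bar w$.

So $g$ is locally injective, and by invariance of domain it is a local homeomorphism. It is proper, because $\tilde f\circ\pi$ is bounded. Hence it is a covering map of $\mathbb R^n$ onto itself, and therefore injective. This contradicts (4.3). ∎

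**COROLLARY 4.1.** *Let $f$ be continuous and piecewise affine on a box, with finitely many polyhedral pieces. Let $A_1,\dots,A_p$ be its matrices on those pieces that have interior points in the box. Then $\hat\kappa(f)=\max_k\hat\kappa(A_k)$.*

This is immediate from Theorem 4.3. The handicaps on the right can be determined as in [18].

**EXAMPLE 4.1.** On $\mathbb R^2$ let

$$f_1(x)=x_1+6\max\{0,\min\{x_1,x_2\}\},\qquad f_2(x)=x_2+6\min\{0,\max\{x_1,x_2\}\}.$$

Apart from positive diagonal matrices, the Jacobians are

$$A=\begin{bmatrix}1&6\\0&1\end{bmatrix}\qquad\text{and}\qquad A^T.$$

By [18, Theorem 4.1], both have $1+4\hat\kappa=36/4=9$. Hence $\hat\kappa(f)=2$. The mean of the Jacobian along the segment from $(-1,-2)$ to $(2,1)$ is $\frac13(A^T+I+A)$, whose determinant is $-3$. So this mean is not even in $\mathbf P_0$.

**REMARK 4.1.** If $f$ is continuous on the closure of a box, then (1.2) passes from the box to its closure. In particular, the results apply to the nonnegative orthant. Theorems on complementarity problems with $\mathbf P_*(\kappa)$-mappings, such as solvability under strict feasibility [19, 20], therefore apply to every locally Lipschitz mapping whose Jacobians have essentially bounded handicap.

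## 5. DIFFERENTIABLE MAPPINGS AND TRANSPOSITION

We now ask which families of weights admit a Jacobian criterion. Let $V\subset\mathbb R^n_{++}$. We call $f$ $V$-*positive* if for all $x\neq z$ there is a $d\in V$ such that

$$d^T\bigl((x-z)*(f(x)-f(z))\bigr)>0.$$

A matrix is $V$-positive if the linear mapping it defines is. These notions do not change when $V$ is replaced by the convex cone it generates.

A *weight cone* is a nonempty set $W\subset\mathbb R^n_{++}$ that is closed under sums and positive multiples, and is a closed set relative to $\mathbb R^n_{++}$. We put $W^{-1}:=\{d^{-1}\mid d\in W\}$. Convexity of $W^{-1}$ means that $W$ is also closed under the parallel sum $(c^{-1}+d^{-1})^{-1}$. Convex matrix cones closed under inversion were studied by Cohen and Lewkowicz [2] in connection with the Lyapunov equation.

The following descent step is a weighted counterpart of the one used by Gale and Nikaido [8].

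**THEOREM 5.1.** *Let $W$ be a weight cone with $W^{-1}$ convex. Let $f$ be defined near $x\neq0$ and differentiable at $x$. Assume that $f'(x)^T$ is $W^{-1}$-positive and that*

$$d^T(x*f(x))\leqslant0\qquad\text{for all }d\in W.\tag{5.1}$$

*Then there is a vector $\lambda\geqslant0$ with $\lambda*x\neq0$ and the following property. For every sufficiently small $s>0$ there is an $\eta>0$ such that $x(s):=x-s\lambda*x$ satisfies*

$$d^T\bigl(x(s)*[f(x(s))+\eta x(s)]\bigr)\leqslant0\qquad\text{for all }d\in W.\tag{5.2}$$

*Proof.* Let $S=\{i\mid x_i\neq0\}$. Only components in $S$ contribute to (5.1) and (5.2). Put

$$\xi=x_S,\qquad J=f'(x)_{SS},\qquad h=(x*f(x))_S,\qquad V=\{d_S\mid d\in W\}.$$

Both $V$ and $V^{-1}$ are convex cones. Testing $f'(x)^T$ on vectors supported in $S$ shows that $J^T$ is $V^{-1}$-positive.

Let $\Lambda$ be the unit simplex of $\mathbb R^S$, and define the compact convex sets

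$$G=\Lambda\cap\operatorname{cl}V,\qquad G_0=\{d\in G\mid d^Th=0\}.$$

By (5.1), $d^Th\leqslant0$ on $\operatorname{cl}V$. For $\lambda\in\Lambda$, extended by zeros outside $S$, we have uniformly in $d\in G$

$$d^T\bigl(x(s)*f(x(s))\bigr)_S=d^Th-s\,\beta(d,\lambda)+o(s),\tag{5.3}$$

where $\beta$ is the bilinear form

$$\beta(d,\lambda):=d^T(\lambda*h)+(d*\xi)^TJ(\lambda*\xi).$$

We first show that each $d\in G_0$ admits a $\lambda\in\Lambda$ with $\beta(d,\lambda)>0$. The vector $z:=d*\xi$ is nonzero, so there is a $c\in V$ with $\sum_iz_i(J^Tz)_i/c_i>0$. Now

$$\beta(d,\,d*c^{-1})=\sum_{i\in S}\frac{d_i^2h_i}{c_i}+\sum_{i\in S}\frac{z_i(J^Tz)_i}{c_i}.\tag{5.4}$$

To estimate the first sum, define $d(r)$ for $r\geqslant0$ by

$$d_i(r):=\frac{d_ic_i}{c_i+rd_i}.$$

For $d\in V$ this is $(d^{-1}+rc^{-1})^{-1}$, which lies in $V$ because $V^{-1}$ is a convex cone. By continuity, $d(r)\in\operatorname{cl}V$ whenever $d\in\operatorname{cl}V$. For our $d\in G_0$ it follows that $d(r)^Th\leqslant0=d(0)^Th$. Differentiating at $r=0$ gives $\sum_id_i^2h_i/c_i\geqslant0$. So (5.4) is positive, and a positive multiple of $d*c^{-1}$ is the required $\lambda$.

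If $G_0\neq\varnothing$, compactness and the minimax theorem now give

$$\max_{\lambda\in\Lambda}\min_{d\in G_0}\beta(d,\lambda)=\min_{d\in G_0}\max_{\lambda\in\Lambda}\beta(d,\lambda)>0,$$

and we fix a maximizing $\lambda$. If $G_0=\varnothing$, we fix any $\lambda\in\Lambda$.

In either case there is a $\gamma>0$ such that every $d\in G$ satisfies $\beta(d,\lambda)\geqslant\gamma$ or $d^Th\leqslant-\gamma$. Hence, for small $s>0$, the expression (5.3) is negative for all $d\in G$. Since $G$ is compact, (5.2) holds for some $\eta>0$. ∎

**THEOREM 5.2.** *For a weight cone $W$ the following are equivalent:*

(i) *$W^{-1}$ is convex.*

(ii) *A matrix $A$ is $W$-positive if and only if $A^T$ is $W^{-1}$-positive.*

(iii) *Every differentiable mapping on a box whose Jacobians are all $W$-positive is $W$-positive.*

(iv) *Every $C^\infty$ mapping on $\mathbb R^n$ whose Jacobians are all $W$-positive is $W$-positive.*

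*Proof.* (i) ⇒ (ii). Suppose that $A^T$ is $W^{-1}$-positive but $A$ is not $W$-positive. Consider the set of $\sigma\geqslant0$ for which $A+\sigma I$ is not $W$-positive. It is nonempty. It is closed, by compactness of the unit sphere. It is bounded, because for fixed $d\in W$ the matrix $\operatorname{diag}(d)(A+\sigma I)$ is pd for large $\sigma$.

Let $\sigma$ be its largest element. Then $f=A+\sigma I$ satisfies (5.1) at some $x\neq0$, and its transpose is $W^{-1}$-positive. By Theorem 5.1, $A+(\sigma+\eta)I$ is not $W$-positive for some $\eta>0$, a contradiction. The opposite implication follows by applying this one to $W^{-1}$ and $A^T$.

(i) ⇒ (iii). Suppose that $f$ has $W$-positive Jacobians but is not $W$-positive. After translations we may assume that the box contains $0$, that $f(0)=0$, and that (5.1) holds at some $x^0\neq0$. The set

$$Z:=\{x=\theta*x^0\mid\theta\in[0,1]^n,\ x\neq0,\ x\text{ satisfies (5.1)}\}$$

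is a nonempty subset of the box.

The origin is not a limit point of $Z$. Otherwise, dividing (5.1) by $\|x\|^2$ and passing to a subsequence, we would find a unit vector $u$ with $d^T(u*f'(0)u)\leqslant0$ for all $d\in W$. Hence $Z$ is compact and has a point $x$ of least norm.

By (ii), which we have derived from (i), $f'(x)^T$ is $W^{-1}$-positive. Theorem 5.1 gives points $x(s)\in Z$ of smaller norm, a contradiction.

The implication (iii) ⇒ (iv) is trivial. It remains to show that (ii) and (iv) both fail when (i) fails.

Since $W^{-1}$ is then a nonconvex cone, there are $b,c\in W^{-1}$ with $p:=\frac12(b+c)\notin W^{-1}$. Thus $p^{-1}\notin\operatorname{cl}W$. By separation there is an $h$ with $h^Tp^{-1}>0\geqslant h^Td$ for all $d\in W$. Subtracting a small multiple of $e$ from $h$ and rescaling, we may assume that, for some $\delta>0$,

$$h^Tp^{-1}=1,\qquad d^T(h+\delta e)\leqslant0\quad\text{for all }d\in W.$$

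Put $x=h*p^{-1}$. Then $e^Tx=1$ and $x*p=h$. So $p$ has a neighborhood $Y$ such that

$$d^T(x*y)\leqslant0\qquad\text{for all }y\in Y,\ d\in W.\tag{5.5}$$

Let $A=pe^T+\epsilon I$. For small $\epsilon>0$ we have $Ax=p+\epsilon x\in Y$, so $A$ is not $W$-positive. On the other hand, for $u\neq0$,

$$p^T(u*A^Tu)=(p^Tu)^2+\epsilon\,p^T(u*u)>0.$$

Therefore $b^T(u*A^Tu)>0$ or $c^T(u*A^Tu)>0$. Thus $A^T$ is $W^{-1}$-positive, and (ii) fails.

Finally, take a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ with $\theta(s)=0$ for $s\leqslant\frac12-\epsilon$ and $\theta(s)=1$ for $s\geqslant\frac12+\epsilon$. Define

$$w(s):=(1-\theta(s))b^{-1}+\theta(s)c^{-1}\in W,\qquad f(u):=\int_0^{e^Tu}w(s)^{-1}\,ds+\epsilon u.$$

With $D=\operatorname{diag}(w(e^Tu))$, the matrix $Df'(u)=ee^T+\epsilon D$ is pd. So all Jacobians of $f$ are $W$-positive. But $f(0)=0$, and $f(x)\to p$ as $\epsilon\to0$. By (5.5), $f$ is not $W$-positive for small $\epsilon$, and (iv) fails. ∎

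The cone associated with the handicap is

$$W_t:=\{d\in\mathbb R^n_{++}\mid d_i\leqslant td_j\text{ for all }i,j\}.$$

It consists of the positive multiples of the points of $[1,t]^n$, and $W_t^{-1}=W_t$.

**COROLLARY 5.1.** *If $f$ is differentiable on a box $\Omega$, then $\hat\kappa(f)=\sup_{x\in\Omega}\hat\kappa(f'(x))$.*

*Proof.* One inequality is (4.2). Assume that all Jacobians of $f$ belong to $\mathbf{SU}(\kappa)$. By (1.1), those of $f+\epsilon I$ are $W_t$-positive for every $\epsilon>0$. By Theorem 5.2, $f+\epsilon I$ is $W_t$-positive, so it satisfies (1.2). Let $\epsilon\to0$. ∎

**REMARK 5.1.** For $W=W_1$, statement (iii) is the Jacobian criterion for strict monotonicity on a box. For $W=\mathbb R^n_{++}$ it is the theorem of [8, 13] on a box. For $W=W_t$, statement (ii) applied to $A+\epsilon I$ gives Väliaho's equality $\hat\kappa(A)=\hat\kappa(A^T)$.

**EXAMPLE 5.1.** Let $\tau>0$, and let $W$ be generated by the vectors $e+\tau e_j$, $j\in N$. Then $W$-positivity asks that $\sum_ih_i+\tau\max_ih_i>0$, where $h=(x-z)*(f(x)-f(z))$. Here

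$$W^{-1}=\Bigl\{c\in\mathbb R^n_{++}\Bigm| c_j\leqslant(n+\tau)\Bigl(\sum_i1/c_i\Bigr)^{-1}\text{ for all }j\Bigr\}.$$

This set is convex, because the harmonic mean is concave. So the Jacobian criterion holds.

In contrast, let $W$ be generated by $e$ and a vector $d\in\mathbb R^n_{++}$ with at least three distinct components. The parallel sum of $e$ and $d$ has the components $d_i/(1+d_i)$. By strict concavity it is not a linear combination of $e$ and $d$. So the Jacobian criterion fails.

## 6. CONVEX DOMAINS OTHER THAN BOXES

For $\kappa=0$ the Jacobian criterion holds on every open convex set. The Gale–Nikaido theorem is known not to extend to general convex domains; see Aleksandrov [1]. We show that the failure occurs at every positive handicap, however small.

**THEOREM 6.1.** *Let $\kappa>0$, and let $\Omega\subset\mathbb R^n$ be a nonempty open convex set that is not a box. Then there is a $C^\infty$ mapping $f$ on $\Omega$, with $f'(x)\in\mathbf P\cap\mathbf{SU}(\kappa)$ for all $x\in\Omega$, that is not injective and has $\hat\kappa(f)=\infty$.*

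*Proof.* By [15, Theorem 18.8], a closed convex set with interior points is the intersection of its tangent half-spaces. These are the supporting half-spaces at points where the supporting hyperplane is unique. Since $\Omega$ is not a box, some tangent half-space of $\operatorname{cl}\Omega$ has a normal $a$ with at least two nonzero components.

After a translation and a renumbering, the point of tangency is $0$, $a_1\neq0$, and $\Omega\subset H:=\{x\mid a^Tx>0\}$. The open convex cone generated by $\Omega$ has only one supporting hyperplane at $0$, so it equals $H$. Hence every $x\in H$ satisfies $sx\in\Omega$ for all small $s>0$.

Let $r=\sqrt t>1$, and put

$$p=-(a_1,ra_2,\dots,ra_n),\qquad q=-(ra_1,a_2,\dots,a_n).$$

Take a nondecreasing $C^\infty$ function $\rho$ that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. Define

$$g(x):=\rho(q^Tx)\,p+\rho(p^Tx)\,q.$$

We have

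$$q^Tx=-a^Tx-(r-1)a_1x_1,\qquad p^Tx=-ra^Tx+(r-1)a_1x_1.$$

At each point of $H$ at least one of these numbers is negative. So $g'(x)$ is a nonnegative multiple of $pq^T$ or of $qp^T$. Both matrices belong to $\mathbf{SU}(\kappa)$, because

$$\operatorname{diag}(t,1,\dots,1)\,pq^T=rqq^T,\qquad\operatorname{diag}(1,t,\dots,t)\,qp^T=rpp^T.$$

Let $S=\{i\geqslant2\mid a_i\neq0\}$, and fix $b$ with $1<b<r$. Define $x$ and $z$ by

$$a_1x_1=-1,\quad a_1z_1=b,\qquad a_ix_i=\frac b{|S|},\quad a_iz_i=-\frac1{|S|}\quad(i\in S),$$

the other components being zero. Then

$$a^Tx=a^Tz=b-1>0,\qquad q^Tx=p^Tz=r-b>0.$$

For small $s>0$ the points $sx$ and $sz$ lie in $\Omega$, and

$$g(sx)-g(sz)=(r-1)\,\rho(s(r-b))\,(a_1,-a_2,\dots,-a_n).$$

In the components of $S\cup\{1\}$, this vector and $sx-sz$ have strictly opposite signs. In the other components both vanish. So $g(sx)-g(sz)=-D(sx-sz)$ for some positive diagonal matrix $D$.

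Put $f=g+D$. Then $f(sx)=f(sz)$. The Jacobians of $f$ belong to $\mathbf P\cap\mathbf{SU}(\kappa)$ by (2.1) and Theorem 3.1. Since $f'(sx)$ is nonsingular, the implicit function theorem gives, for small $\epsilon>0$, a point $w\neq sz$ near $sx$ with

$$f(w)-f(sz)=-\epsilon(w-sz).$$

This pair violates (1.2) for every value of the parameter. ∎

## 7. CONTINUITY OF THE HANDICAP

Väliaho observed that $\hat\kappa$ is continuous on $\mathbf P$ and conjectured that it is continuous on $\mathbf{SU}$ [18, Remarks 2.1 and 6.1]. By Corollary 5.1, this would give a finite handicap to every $C^1$ mapping with sufficient Jacobians on the closure of a bounded box. We determine exactly where the conjecture holds. Call the minors $m_R$ and $m_S$ *adjacent* if $|R\triangle S|=1$.

**THEOREM 7.1.** *Let $A$ be sufficient.*

(i) *If no two adjacent principal minors of $A$ both vanish, then $\hat\kappa(A^k)\to\hat\kappa(A)$ for every sequence of $\mathbf P_0$-matrices $A^k\to A$.*

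(ii) *Otherwise there is a sequence of $\mathbf P$-matrices $A^k\to A$ with $\hat\kappa(A^k)\to\infty$.*

*Proof.* (i) Let $t=1+4\hat\kappa(A)$. Suppose that the assertion fails. By lower semicontinuity, after passing to a subsequence there are a $\tau>t$ and unit vectors $x^k\to x$ such that

$$\varphi_\tau(x^k*y^k)<0,\qquad\text{where }y^k:=A^kx^k.\tag{7.1}$$

With $y=Ax$ we obtain $\varphi_\tau(x*y)\leqslant0\leqslant\varphi_t(x*y)$, whence $x*y=0$.

Let $R$ be the support of $x$. Then $A_{RR}x_R=y_R=0$, so $m_R(A)=0$. Choose $j\in R$. By hypothesis $m_{R\setminus\{j\}}(A)>0$. Apply $\mathscr P_{R\setminus\{j\}}$ to $A$ and, for large $k$, to $A^k$, exchanging the corresponding components of the vectors. This preserves (7.1) and, by Theorem 2.1, all the hypotheses. It turns $x$ into a nonzero multiple of $e_j$.

After rescaling the vectors, we may therefore assume that

$$x^k\to e_j,\qquad x^k_j=1,\qquad a_{jj}=0.$$

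For $i\neq j$ the hypothesis gives $m_{\{i,j\}}(A)=-a_{ij}a_{ji}>0$. In particular, $y_i^k\to a_{ij}\neq0$. For large $k$ define $d^k$, and its limit $d$, by

$$d^k_j=d_j=1,\qquad d^k_i=-\frac{a^k_{ji}}{y^k_i}\ \longrightarrow\ d_i=-\frac{a_{ji}}{a_{ij}}>0\quad(i\neq j).$$

Then

$$(d^k)^T(x^k*y^k)=y^k_j-\sum_{i\neq j}a^k_{ji}x^k_i=a^k_{jj}\geqslant0.\tag{7.2}$$

We claim that $d\in W_t$. If $u_j=0$, then $(e_j+su)*A(e_j+su)=s\,h(u)+O(s^2)$, where

$$h_j(u)=\sum_{i\neq j}a_{ji}u_i,\qquad h_i(u)=a_{ij}u_i\quad(i\neq j).$$

Hence $\varphi_t(h(u))\geqslant0$. The linear mapping $u\mapsto h(u)$ is injective on the hyperplane $u_j=0$ and satisfies $d^Th(u)=0$. So its range is the whole hyperplane orthogonal to $d$. Taking $h(u)=d_qe_p-d_pe_q$ with $p\neq q$ gives $td_q\geqslant d_p$, as claimed.

It follows that $d^k\in W_\tau$ for large $k$. By (1.1), the relations (7.1) and (7.2) then contradict each other.

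(ii) Consider the triples $(S,R,R')$ for which $m_S(A)\neq0$, while $m_R(A)$ and $m_{R'}(A)$ are adjacent and vanish. Choose one with $|S\triangle R|$ least.

We show that $|S\triangle R|=1$. Otherwise take $j\in S\triangle R$ and put $R''=R\triangle\{j\}$. If $m_{R''}(A)\neq0$, then $(R'',R,R')$ is a better triple. If $m_{R''}(A)=0$, then $(S,R'',R)$ is a better triple.

It suffices to prove the assertion for $\mathscr P_SA$. After this transformation and a renumbering, Theorem 2.1 gives $m_{\{1\}}(A)=m_{\{1,2\}}(A)=0$. By Theorem 2.2,

$$a_{11}=a_{12}=a_{21}=0.$$

For $\epsilon,\delta>0$ put

$$C=A+\epsilon(I-e_1e_1^T),\qquad C_\delta=C+\delta^3e_1e_1^T+\delta e_1e_2^T.$$

Fix $\epsilon$. We show that $m_R(C_\delta)>0$ for every $R\subset N$ when $\delta$ is small. There are three cases.

*Case I.* $1\notin R$. Then $m_R(C_\delta)=m_R(C)\geqslant\epsilon^{|R|}$.

*Case II.* $1\in R$, and $a_{i1}\neq0$ for some $i\in R$. By Theorem 2.2, $m_{\{1,i\}}(A)>0$. So $m_R(C)>0$ by (2.1), and $m_R(C_\delta)>0$ for small $\delta$.

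*Case III.* $1\in R$, and $a_{i1}=0$ for all $i\in R$. Expansion along the first column gives $m_R(C_\delta)=\delta^3m_{R\setminus\{1\}}(C)>0$.

Thus $C_\delta\in\mathbf P$ for small $\delta$. For $x=(-1/(2\delta^2),1,0,\dots,0)$ we have

$$x*C_\delta x=\Bigl(-\frac1{4\delta},\,a_{22}+\epsilon,\,0,\dots,0\Bigr),$$

and therefore

$$1+4\hat\kappa(C_\delta)\geqslant\frac1{4\delta(a_{22}+\epsilon)}.$$

Let $\epsilon\to0$, choosing $\delta\leqslant\epsilon$ sufficiently small for each $\epsilon$. ∎

**REMARK 7.1.** Case (ii) includes every skew-symmetric matrix with a zero off-diagonal entry, so irreducibility does not restore the conjecture. It also includes $\operatorname{diag}(0,1)$. Hence the continuity statement for order two in [18, Remark 4.2(ii)] must exclude the singular diagonal matrices.

**COROLLARY 7.1.** *Let $f$ be $C^1$ near the closure $Q$ of a bounded box. Assume that, at each $x\in Q$, the matrix $f'(x)$ is sufficient and has no two adjacent vanishing principal minors. Then the handicap of $f$ on $Q$ is finite and equals $\max_{x\in Q}\hat\kappa(f'(x))$.*

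*Proof.* By Theorem 7.1(i), $x\mapsto\hat\kappa(f'(x))$ is finite and continuous on the compact set $Q$. Apply Corollary 5.1 and Remark 4.1. ∎

**EXAMPLE 7.1.** The condition on the minors cannot be dropped. Let

$$f(x)=(x_1^3+x_1x_2^4+x_2^2,\ x_2).$$

Its Jacobian is $\operatorname{diag}(0,1)$ at the origin and a $\mathbf P$-matrix elsewhere, so it is sufficient everywhere. For $0<s<1$, [18, Theorem 4.1] gives $1+4\hat\kappa(f'(0,s))=s^{-2}$. Hence $f$ has infinite handicap on every neighborhood of the origin.
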